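# The Price of an Unknown Rerooter in Levin Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The √LTS algorithm (Orseau, Hutter and Lelis, 2024) can be exponentially faster than Levin Tree Search, provided it is given a good *rerooter*. We determine how much of this speedup remains when the searcher has no training data and knows only a class, possibly infinite, that contains a good rerooter. Rerooters are fixed functions of node labels, and we count node visits rather than computation.

We give a parameter-free algorithm that is minimax optimal for every class, up to logarithmic factors in the number of visits and in the benchmark. For 0/1-valued rerooters (clue detectors), the minimax rate is governed by one integer, the *rank* $k$ of the class. Let $B$ be the √LTS bound for the right detector, counting all of its clues. Then $\Omega(B^{k+1})$ visits are necessary in the worst case and $O(B^{k+1}\log^2B)$ suffice, with constants that depend on the class. If the rank is infinite, the rate is $2^{\Theta(B)}$.

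Finally, we let misleading clues make up a constant fraction of any connected set of rerooting points. A known detector tolerates every density below $1$. For an unknown detector, the critical density between polynomial and exponential search is exactly $1$, $1/2$ or $0$, and we characterize the classes of each kind.

## 1 Introduction

This paper concerns tree search in deterministic domains, guided by side information whose meaning is not known in advance.

Levin Tree Search (LTS) follows a policy, and its number of node visits is bounded in terms of the probability of the solution path (Orseau et al., 2018). This bound typically multiplies the costs of successive subtasks. The √LTS algorithm (Orseau et al., 2024) shares its time between LTS searches started at all visited nodes, in proportion to weights supplied by a rerooter. Suppose the rerooter marks $q$ nodes as *clues*, and the solution can be reached from clue to clue through subtasks of cost at most $r$. Then about $B=qr$ visits suffice, however many subtasks there are.

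The speedup thus rests on knowing which nodes are clues. Often one knows only what form a clue might take.

**Example 1 (Two scores).** Each node of a binary tree displays two real scores $(x_1,x_2)$ when visited. For some thresholds $(s_1,s_2)$, the clues are the root and the nodes that satisfy one of these rules:
$$\text{OR:}\ \ x_1\le s_1\ \text{ or }\ x_2\le s_2,\qquad\qquad \text{AND:}\ \ x_1\le s_1\ \text{ and }\ x_2\le s_2 .$$
There are $q$ clues, and the solution can be reached by descending at most $a$ levels at a time from clue to clue. With known thresholds, √LTS needs at most $B=q2^{a+1}$ visits under either rule.

Now suppose that the rule is known but the thresholds are not. Both rules have two parameters and VC dimension two. Yet under OR, $O(B\log^2B)$ visits still suffice, while under AND every algorithm can be forced to make $2^{qa-1}$ visits on average.

Earlier work obtains rerooters by design or from data. Tuero et al. (2026) build them from clusterings and heuristics, and prove a guarantee for the sum of two rerooters with balanced total weights. Orseau et al. (2026) learn them from solved problems with a convex surrogate loss. Time sharing (Levin, 1973) handles $N$ candidate rerooters at the price of a factor $N$. Novelty-based planners (Lipovetzky and Geffner, 2012; Rosa and Lipovetzky, 2024) need no given subgoals, but are built around small tuples of atoms. To our knowledge, no earlier result says for which classes the speedup survives, or what it then becomes.

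We answer both questions in the worst case over trees, policies and labels.

1. **An optimal algorithm.** *Optimistic √LTS* visits the node whose current √LTS bound is smallest over the class. For every class of real-valued rerooters, it is minimax optimal up to a logarithmic factor in the visits and another in $B$ (Theorem 8).
2. **The exact exponent.** For a class of clue detectors of rank $k$, the minimax number of visits is $B^{k+1}$ up to a class-dependent constant and a factor $\log^2B$. It is exponential in $B$ if the rank is infinite. No fractional exponent or intermediate growth rate occurs (Corollary 10).
3. **A trichotomy under clue overload.** When misleading clues have constant density in the sense of Definition 12, the critical density of a class of detectors is $1$, $1/2$ or $0$ (Theorem 14). The upper bounds use a second algorithm, which is given the parameters of the environment.

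Several notions are borrowed. Total sensitivity is due to Langberg and Schulman (2010). At depth one, the trees that define our rank are star sets in the sense of Hanneke and Yang (2015), centred at the empty detector. Trees and ladders in set systems are classical in model theory (Hodges, 1981; Džamonja and Shelah, 2004), and Bhaskar (2017) proves a polynomial-or-exponential dichotomy for a different count on trees. The trichotomy uses the tree theorem of Milliken (1979).

Section 2 sets up notation, and Section 3 defines the rank and proves the lower bound. Section 4 proves a packing lemma. Section 5 gives the algorithm and its guarantee, and Section 6 treats dense clues.

## 2 Notation and Background

A table of notation is in Appendix C. The search space is a tree $\mathcal N$ with root $n_1$, in which every node has finitely many children. We write $a\prec n$ if $a$ is a strict ancestor of $n$, and $d(n)$ for the depth of $n$. A search visits nodes $n_1,n_2,\dots$, each after its parent, and $V_{<t}=\{n_1,\dots,n_{t-1}\}$. The solution $n^*\neq n_1$ is recognized only when it is visited.

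A policy $\pi$ gives the children of each node positive probabilities that sum to at most one. The product of these probabilities from $a$ down to $n$ is $\pi(n|a)$. For $a\prec n$, the rooted LTS cost and its *ball* of radius $r$ are
$$c_a(n)=\sum_{a\prec u\preceq n}\frac1{\pi(u|a)},\qquad \mathcal B_r(a)=\{n\succ a: c_a(n)\le r\}.$$
We use two facts. The first is the self-counting property (Orseau et al., 2024, Appendix D), and the second follows by comparing the sums term by term:
$$|\mathcal B_r(a)|\le r,\tag{1}$$
$$d(n')-d(a')\ \le\ c_{a'}(n')\ \le\ c_a(n)\qquad\text{if } a\preceq a'\prec n'\preceq n.\tag{2}$$

Each non-root node has a *label* $x(n)\in\mathcal X\cup\{\bot\}$, which is observed when the node is visited. A label may describe the state or the whole path to it. The *blank* label $\bot$ carries no information. A *rerooter* is a function $w:\mathcal X\to[0,\infty)$. We set $w(\bot)=0$, $w(n)=w(x(n))$ and $w(n_1)=1$, and write $w(S)=\sum_{n\in S}w(n)$.

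A *detector* is a 0/1-valued rerooter $h$, which we also view as a subset of $\mathcal X$. Its *clues* are the nodes of weight one, so the root is always a clue. Throughout, $\mathcal W$ is a nonempty class of rerooters, written $\mathcal H$ when it consists of detectors.

A *subtask decomposition* of $n\ne n_1$ is a sequence $n_1=u_0\prec\dots\prec u_m=n$. We call $u_{m-1}$ its *anchor*. Minimizing over decompositions, with $1/0=\infty$, define
$$\gamma_w(n)=\min\ \max_{1\le i\le m}\frac{c_{u_{i-1}}(u_i)}{w(u_{i-1})}\ \in[1,\infty).$$
This quantity uses only the labels of strict ancestors of $n$. Truncating a decomposition shows, by (2), that it does not decrease along a path. When √LTS is run with $w$, its $T$th node satisfies (Orseau et al., 2024, Appendix D)
$$T\le 1+w(V_{<T})\,\gamma_w(n_T).\tag{3}$$

To obtain a benchmark that does not depend on any algorithm, define the *informed bound*
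$$\Gamma(n)=\inf_{w\in\mathcal W}w(\mathcal N)\,\gamma_w(n).$$
An *environment* is a labelled tree with a policy and a solution. The *minimax cost* $T^*(B)$ is the infimum, over randomized algorithms that know $\mathcal W$ and $B$, of the worst expected number of visits over environments with $\Gamma(n^*)\le B$. If $\mathcal W$ has a single member, then $T^*(B)\le1+B$ by (3).

**Remark 2 (What is counted).** All bounds are on node visits. Our algorithms optimize over the class between visits, and we make no claim about the cost of that computation.

## 3 Lower Bound

All our lower bounds use the following standard argument. It applies even to algorithms that are shown the whole labelled tree in advance.

**Lemma 3.** If $n^*$ is uniform among $N$ nodes of a fixed labelled tree, every algorithm makes at least $N/2$ visits on average. In particular, if some labelled tree has $N$ nodes with $\Gamma\le B$, then $T^*(B)\ge N/2$.

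*Proof.* Fix the random seed. Until $n^*$ is found, the order of the visits does not depend on $n^*$. The $j$th candidate in this order takes at least $j$ visits. ∎

A class is therefore costly when its members can point to many different paths, each with few clues.

**Definition 4 (Rank).** A class $\mathcal H$ *isolates* the perfect $M$-ary tree of depth $k$ if the non-root nodes can be labelled so that, for every leaf $\ell$, the clues of some $h_\ell\in\mathcal H$ are exactly the nodes $u\preceq\ell$. The *rank* of $\mathcal H$ is the supremum of the $k\ge0$ such that $\mathcal H$ isolates the $M$-ary tree of depth $k$ for every $M\ge2$.

Isolation is preserved when $M$ or $k$ is decreased.

**Theorem 5.** If $\mathcal H$ isolates the $M$-ary tree of depth $k$, then $T^*\big((k+1)M\big)\ge M^{k+1}/2$.

*Proof.* Attach $M$ blank children to each leaf and take the uniform policy. Each $h_\ell$ has $k+1$ clues, and each edge is a subtask of cost $M$. So all $M^{k+1}$ new nodes have $\Gamma\le(k+1)M$, and Lemma 3 applies. ∎

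The same construction works in binary trees. For $M=2^a$, replace each $M$-way branching by a binary tree of depth $a$ with blank inner nodes. Each subtask then costs $2^{a+1}-2$.

**Example 6 (Example 1, continued).** Label each node of any finite tree by its positions in the left-to-right and right-to-left preorders. Then $u\preceq\ell$ exactly when both scores of $u$ are at most those of $\ell$. So AND has infinite rank. The binary construction with $k=q-1$, using very large scores as blanks, gives the bound $2^{qa-1}$.

If an OR detector accepts exactly one of several labels, that label is the strict minimum of one of the two scores. So OR does not isolate the ternary tree of depth one, and its rank is $0$.

## 4 Packing Chains of Clues

We now prove a converse to Theorem 5: if many nodes each have a detector with few clues, then a large tree is isolated.

An *$r$-chain* is a sequence $n_1=u_0\prec\dots\prec u_m$, with $m\ge0$, such that $u_i\in\mathcal B_r(u_{i-1})$ for all $i\geq1$.

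**Lemma 7 (Packing).** Assume that $\mathcal H$ does not isolate the $M$-ary tree of depth $k+1$, and let $M'=2(k+1)M$. Let $U$ be a finite set of nodes closed under taking ancestors, let $Z\subseteq U\setminus\{n_1\}$, and let $r,q,q'$ be positive integers. Suppose that each $z\in Z$ ends an $r$-chain of clues of some $h_z\in\mathcal H$ with $h_z(U)\le q$ and $h_z(Z)\le q'$. Then
$$|Z|<4q'M'\,(8qrM')^k .$$

*Proof.* Set $L=4qM'$, $L'=4q'M'$ and $N_j=L'(2rL)^j$. Suppose for a contradiction that $|Z|\ge N_k$. Fix one chain for each $z\in Z$. Say that $z$ *passes* $u$ if $u\ne z$ lies on this chain.

**Step 1: extracting a wide tree.** A *$0$-fan at $u$* consists of $u$ and $L'$ leaves from $Z$. A *$j$-fan at $u$* consists of $u$ and $L$ fans of order $j-1$ at strict descendants of $u$. We require that all nodes of a fan be distinct, and that each leaf pass all of its strict ancestors in the fan.

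We claim that any $N_j$ elements of $Z$ that pass $u$ contain the leaves of a $j$-fan at $u$. This is clear for $j=0$. For $j\ge1$, call $v\succeq u$ *heavy* if at least $N_{j-1}$ of the remaining elements pass $v$. Repeat the following round $L$ times.

- Choose a heavy node $v$ with no heavy strict descendant.
- Build a $(j-1)$-fan at $v$ from remaining elements that pass $v$.
- Discard all remaining elements $z\succeq v$.

To see that this is possible, consider a remaining element $z\succ v$. Its chain has a first node $y\succ v$. The predecessor of $y$ on the chain is $v$ or an ancestor of $v$, so $y\in\mathcal B_r(v)$ by (2). As $y$ is not heavy, at most $N_{j-1}$ remaining elements pass or equal $y$. By (1), at most $rN_{j-1}$ remaining elements lie strictly below $v$.

A round therefore discards at most $rN_{j-1}+1\le2rN_{j-1}$ elements. So at least $2rN_{j-1}$ remain before each round, all of which pass $u$. Hence a heavy node exists, and the chosen $v$ is not $u$.

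The fan built at $v$ lies in the subtree of $v$. Later fans consist of elements outside this subtree and ancestors of such elements, so they avoid it. This proves the claim, and gives a $k$-fan at $n_1$, which is a tree of depth $k+1$.

**Step 2: thinning it.** At each inner node of the fan, independently select $M'$ children uniformly without replacement. Keep the nodes that are joined to the root by selected edges. Call a kept leaf $z$ *dirty* if $h_z$ has a kept clue off the fan path to $z$.

Condition on $z$ being kept. A node off its path is kept with probability at most $M'/L$ if it is an inner node, and at most $M'/L'$ if it is a leaf. The fan's nodes are distinct members of $U$ and its leaves are in $Z$. So $z$ is dirty with probability at most
$$qM'/L+q'M'/L'=1/2.$$
The number of kept leaves is fixed, so in some outcome at most half of them are dirty.

In that outcome, call a kept node *good* if it is a leaf that is not dirty, or if it has at least $M$ good children. If the root were not good, the fraction of dirty leaves would exceed $(1-M/M')^{k+1}\ge1/2$. So the root is good, and the good nodes contain an $M$-ary tree of depth $k+1$. The detectors $h_z$ isolate it, a contradiction. ∎

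## 5 The Optimistic √LTS Algorithm and its Guarantee

The algorithm scores each queued node by the best bound of the form (3) that any member of the class currently gives it.

> **Algorithm 1 (Optimistic √LTS).** Visit $n_1$ and put its children in the queue. For $t=2,3,\dots$, visit a node $n_t$ of the queue that minimizes
> $$\Gamma_t(n)=\inf_{w\in\mathcal W}w(V_{<t})\,\gamma_w(n),$$
> and replace it in the queue by its children.

Write $\theta_t=\Gamma_t(n_t)\geq1$ for $t\ge2$, and $\theta_1=0$. Up to the step at which $n^*$ is visited, the queue contains a node $u\preceq n^*$. Hence, at all these steps,
$$\theta_t\ \le\ \inf_{w\in\mathcal W}w(V_{<t})\,\gamma_w(n^*)\ \le\ \Gamma(n^*).\tag{4}$$

One of our bounds uses the *total sensitivity* of the class. With $0/0=0$, it is
$$\mathfrak S(T)=\sup_{j\le T}\ \sup_{x_1,\dots,x_j\in\mathcal X}\ \sum_{i\le j}\ \sup_{w\in\mathcal W}\frac{w(x_i)}{w(x_1)+\dots+w(x_j)} .$$

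**Theorem 8 (Optimistic √LTS guarantee).** Let $T\ge2$ be a step of Algorithm 1, and let $B\ge\theta_T$.

(a) For every class $\mathcal W$,
$$T\le1+4\log_2(2B)\;T^*\big(12B(1+\ln 2B)\big).$$

(b) For every class $\mathcal W$,
$$T\le1+2\big(1+\mathfrak S(T)\big)\,B\log_2(2B).$$

(c) For a class of detectors that does not isolate the $M$-ary tree of depth $k+1$,
$$T\le\big(64(k+1)MB\big)^{k+1}\log_2^2(2B).$$

By (4), we may take $B=\Gamma(n^*)$ at every step until the solution is found. So (a) says that the algorithm is minimax optimal up to logarithms. Like (3), the theorem can also be applied with only the weight of the visited nodes.

The proof is in Appendix A. Its main difficulty is that the costs change over time. A node may be visited on behalf of a rerooter that later turns out to put weight everywhere, so the visited nodes need not have small $\Gamma$. The next lemma splits the run into batches within which this problem does not arise.

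**Lemma 9 (Batches).** Let $T\ge2$, and let $P=2^p$ be the least power of two greater than $\theta_T$. The nodes $n_2,\dots,n_T$ can be partitioned into batches with the following properties.

- Each batch $G$ has a *width* $\Delta\in\{2,4,\dots,P\}$, and the widths sum to at most $pP$.
- Each batch has sets $A\subseteq U\subseteq V_{<T}$, where $U$ is closed under taking ancestors and is disjoint from $G$.
- Each $n\in G$ has a *certificate* $f=\gamma_w(n)\,w$, with $w\in\mathcal W$, and a decomposition $u_0\prec\dots\prec u_m=n$ with anchor in $A$, such that
$$c_{u_{i-1}}(u_i)\le f(u_{i-1})\ \text{ for all } i,\qquad f(U)\le P,\qquad f(A)\le\Delta.\tag{5}$$

*Proof.* Let $\ell_t=\lfloor\theta_t\rfloor$ be the *level* of $n_t$. For $t\ge2$, choose $w$ such that $f_t=\gamma_w(n_t)\,w$ satisfies $f_t(V_{<t})<\ell_t+1$. Choose also a decomposition attaining $\gamma_w(n_t)$. This gives the first condition of (5).

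At each step $j$ with $2\le j\le t$, the queue contains some $u\preceq n_t$. Therefore
$$\ell_j\le\theta_j\le w(V_{<j})\,\gamma_w(u)\le f_t(V_{<j}).$$
The inequality $\ell_j\le f_t(V_{<j})$ also holds for $j=1$. Subtracting it from $f_t(V_{<t})<\ell_t+1$ gives
$$f_t(\{n_j,\dots,n_{t-1}\})<\ell_t-\ell_j+1\qquad(1\le j\le t).\tag{6}$$
The left side is nonnegative, so the levels are nondecreasing and lie in $\{0,\dots,P-1\}$. If $n_j$ is the anchor of $n_t$, then $f_t(n_j)\ge1$, and (6) gives $\ell_j<\ell_t$.

Assign $n_t$ to the smallest dyadic interval $I$ of integers that contains both its level and the level of its anchor. The anchor's level is then in the lower half $I^-$, and $\ell_t$ is in the upper half. For each $I$ that receives a node, form a batch with
$$\Delta=|I|,\qquad A=\{n_j:\ell_j\in I^-\},\qquad U=\{n_j:\ell_j\le\max I^-\}.$$
The set $U$ is an initial segment of the run and precedes every $n_t$ in the batch. So it is closed under ancestors, and $f_t(U)<\ell_t+1\le P$. Applying (6) from the first node of $A$ gives $f_t(A)\le|I|$.

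Finally, there are $p$ possible widths, and the intervals of each width have total length $P$. ∎

For detectors, the upper and lower bounds have the same exponent.

**Corollary 10 (The rank determines the rate).** If $\mathcal H$ has finite rank $k$, then
$$T^*(B)=\Omega(B^{k+1})\qquad\text{and}\qquad T^*(B)=O(B^{k+1}\log^2B),$$
with constants depending on $\mathcal H$. Algorithm 1 attains the upper bound without being given $B$ or $k$. If $\mathcal H$ has infinite rank, then $T^*(B)=2^{\Theta(B)}$.

*Proof.* For finite rank, use Theorem 5 with $M=\lfloor B/(k+1)\rfloor$. Then use (4) and Theorem 8(c), with any $M$ for which depth $k+1$ is not isolated.

For infinite rank, Theorem 5 with $M=2$ gives $T^*(B)\ge2^{\lfloor B/2\rfloor-1}$. Conversely, a node with $\Gamma\le B$ has a decomposition into $m\le B$ subtasks, each of cost at most $B/m$. By (1), at most $\sum_{m\le B}(B/m)^m\le Be^{B/e}$ nodes have such a decomposition. Together with the root they form a subtree, which can be searched exhaustively. ∎

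Thus, for a fixed number of clues, not knowing the detector costs about as much as solving $k+1$ consecutive subtasks with no clue between them. Every finite class has rank $0$, but Theorems 5 and 8(c) have explicit constants and remain informative for such classes.

**Example 11 (Real-valued classes).** Theorem 8(b) gives nearly linear bounds for some large classes.

- *Quadratic forms.* Let $w(x)=\phi(x)^\top Q\phi(x)$, with given features $\phi(x)\in\mathbb R^d$ and an unknown positive semidefinite $Q$. Put $\Sigma=\sum_i\phi(x_i)\phi(x_i)^\top$. By Cauchy–Schwarz, the $i$th ratio in $\mathfrak S$ is at most $\phi(x_i)^\top\Sigma^+\phi(x_i)$, so $\mathfrak S(T)\le d$.
- *Uncalibrated heuristics.* Let $w$ be an unknown nonincreasing function of a given heuristic. The label with the $i$th smallest heuristic value has ratio at most $1/i$, so $\mathfrak S(T)\le1+\ln T$. This covers all temperatures of the heuristic rerooter of Tuero et al. (2026) at once. For sums of such functions of $d$ heuristics, $\mathfrak S(T)\le d(1+\ln T)$.

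## 6 Robustness to Dense Clues

A detector with a constant false-positive rate has infinitely many clues in an infinite tree, which makes its informed bound vacuous. It may still be useful, as long as its clues are not too dense.

**Definition 12 (Clue density).** Let $r,q$ be positive integers and let $\beta\in[0,1)$. A finite set $R$ of nodes is *$r$-connected* if it contains $n_1$ and each of its other nodes lies in $\mathcal B_r(a)$ for some $a\in R$. A detector $h$ is *sparse on* a set $V$ if
$$h(R)\le q+\beta|R|\qquad\text{for every $r$-connected }R\subseteq V.$$
In an *$(r,q,\beta)$-environment*, some $h\in\mathcal H$ is sparse on $\mathcal N$ and satisfies $\gamma_h(n^*)\le r$.

The $r$-connected sets are the sets of rerooting points available to a search that spends a budget $r$ at each point. Nothing is assumed about the other members of $\mathcal H$.

If $h$ is known, every $\beta<1$ is harmless. Until it finds $n^*$, √LTS visits only nodes within cost $r$ of a clue ancestor, because its queue always holds such a node on the solution path. The clues it visits thus form an $r$-connected set $R$ with $|R|\le q+\beta|R|$. So it makes at most $1+qr/(1-\beta)$ visits.

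For an unknown $h$, one more pattern matters.

**Definition 13 (Double ladder).** A *double ladder* of length $N$ consists of $h_1,\dots,h_N\in\mathcal H$ and labels $y_1,\dots,y_N,z_1,\dots,z_N$ such that
$$y_l\in h_j\iff j\ge l,\qquad\qquad z_l\in h_j\iff j\le l .$$

> **Algorithm 2** (given $r,q,\beta$). Visit $n_1$, then repeat the following round. Let $V$ be the set of visited nodes. Call $z\in V$ *alive* if it ends an $r$-chain of clues of some $h\in\mathcal H$ that is sparse on $V$. Visit the unvisited nodes of $\mathcal B_r(z)$ for every alive $z$.

Say that $\mathcal H$ *tolerates* $\beta$ if Algorithm 2 solves every $(r,q,\beta)$-environment in a number of visits polynomial in $r$ and $q$. The polynomial may depend on $\mathcal H$ and $\beta$. Say that $\mathcal H$ *fails at* $\beta$ if every algorithm needs $2^{\Omega(q)}$ expected visits on some $(2,q,\beta)$-environment.

**Theorem 14 (Trichotomy).** Every class of detectors is of exactly one of the following kinds.

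1. It has finite rank and double ladders of bounded length. It then tolerates every $\beta<1$.
2. It has finite rank and arbitrarily long double ladders. It then tolerates every $\beta<1/2$ and fails at every $\beta>1/2$.
3. It has infinite rank. It then fails at every $\beta\ge0$.

The proof is in Appendix B, and the value $1/2$ arises as follows. After a Ramsey argument, the behaviour of a detector away from its own path depends only on whether that path lies to the left or to the right. These two behaviours together must cover every label, or else large trees are isolated.

**Example 15.** All three kinds occur, and so does every exponent.

| Detectors | Rank | $T^*(B)$ up to logarithms | Critical density |
|---|---|---|---|
| Threshold on one score | $0$ | $B$ | $1$ |
| OR of two thresholds | $0$ | $B$ | $1/2$ |
| Interval of one score | $1$ | $B^2$ | $1/2$ |
| At most $k$ labels of an infinite set | $k$ | $B^{k+1}$ | $1$ |
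| AND of two thresholds | $\infty$ | $2^{\Theta(B)}$ | $0$ |

The ranks of OR and AND were found in Example 6. The other entries are checked as follows.

- Thresholds are nested, so they isolate no two siblings and have no double ladder of length two.
- OR has the double ladder with thresholds $(j,-j)$ and labels $y_l=(l,0)$ and $z_l=(N+1,-l)$.
- Intervals isolate every tree of depth one. They do not isolate the ternary tree of depth two, since two of three children lie on the same side of their parent. A double ladder is given by $h_j=[j-N-1,j]$, $y_l=l$ and $z_l=l-N-1$.
- Sets of at most $k$ labels isolate every tree of depth $k$. Labels along an isolated path are distinct, as are $y_1,\dots,y_N\in h_N$. So depths and ladder lengths are at most $k$.

Definition 12 covers independent false positives.

**Corollary 16 (Random false clues).** Let $\mathcal H$ have finite rank. Fix a tree and a policy, and mark each node independently with probability at most $\eta=(4er)^{-3}$. Then let an adversary choose the labels, $h\in\mathcal H$ and $n^*$, so that $\gamma_h(n^*)\le r$ and at most $q$ clues of $h$ are unmarked. For every integer $j\ge1$, with probability at least $1-2^{-j}$, Algorithm 2 with parameters $(r,q+j,1/3)$ finds $n^*$ in $\mathrm{poly}(r,q+j)$ visits.

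*Proof.* An $r$-connected set of size $N$ can be encoded by exploring it from the root and recording which nodes of each ball are new members. So there are at most $\binom{rN}{N-1}\le(er)^N$ such sets. The number $X$ of marks in one of them satisfies $\mathbb E[\eta^{-X}]\le2^N$, so $\Pr(X\ge j+N/3)\le2^N\eta^{j+N/3}$. Summing over all sets gives at most $\eta^j\sum_{N\ge1}2^{-N}\le2^{-j}$. Outside this event we have an $(r,q+j,1/3)$-environment, and Theorem 14 applies. ∎

**Remark 17 (Choice of benchmark).** Theorem 8 competes with the *guarantee* of √LTS under the best rerooter. Competing polynomially with its actual number of visits is impossible in general, even at rank $0$. For OR and $\beta=3/4$, informed √LTS makes $O(q)$ visits in every $(2,q,\beta)$-environment, whereas every uninformed algorithm needs $2^{\Omega(q)}$ in some of them.

## 7 Conclusion

Rerooting does not require knowing the rerooter. For clue detectors, the rank says what that knowledge is worth in the worst case: at most a polylogarithmic factor at rank $0$, a polynomial factor at positive finite rank, and an exponential factor at infinite rank. Only in the last case is further information, such as training data, needed to keep the search polynomial in the informed bound.

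We have not settled the boundary case $\beta=1/2$. The degrees of the polynomials in Theorem 14 come from a Ramsey argument and may be very large, although Remark 22 gives an explicit degree for small densities. It also remains to find the classes for which the two algorithms have efficient implementations.

## A Proof of Theorem 8

Apply Lemma 9, noting that $P\le2B$ and $p\le\log_2(2B)$. Fix a batch $G$ with its $\Delta$, $A$ and $U$.

For each anchor $a$ used in $G$, choose a member $z_a$ with anchor $a$ that maximizes $b_a=c_a(z_a)$. Let $f_a$ be its certificate. By (5),
$$1\le b_a\le f_a(a)\le\Delta.$$
Let $A'\subseteq A$ be the set of used anchors other than the root. At most $\lfloor b_a\rfloor$ members have anchor $a$, by (1), so
$$|G|\le\Delta+\sum_{a\in A'}\lfloor b_a\rfloor.\tag{7}$$

### A.1 Part (a)

We turn the batch into a tree that is hard for every algorithm. Let $J=P/\Delta$ and $\lambda=2(1+\ln P)$. Make all labels outside $U$ blank. The nodes $z_a$ are distinct and lie outside $U$. For each $a\in A'$, modify the tree as follows.

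1. Give $z_a$ the label $x(a)$.
2. Give $z_a$ a new child of probability $1/(\lambda b_a)$. Multiply the probabilities of its old children by $1-1/(\lambda b_a)$.
3. Make the new child the first node of a path of $J\lfloor b_a\rfloor$ nodes, joined by edges of probability one.
4. Cut this path into $J$ blocks of $\lfloor b_a\rfloor$ nodes. Give the first node of each block the label $x(a)$, and leave the others blank.

Fix $a\in A'$. We show that every node of its new path has $\Gamma\le3\lambda P$. First, the total $f_a$-weight of the new tree is
$$f_a(U)+(J+1)f_a(A')\le P+(J+1)\Delta\le3P.$$

Next, let $z_{a_1}\prec\dots\prec z_{a_j}$ be the modified nodes strictly above $z_a$. We have $a_i\in U$ and $z_{a_1}\notin U$, and both lie on the path to $z_{a_i}$. Since $U$ is closed under ancestors, $a_i\prec z_{a_1}$. So (2) gives $b_{a_i}\ge i$, and in particular $j\le P$. Therefore
$$\prod_{i\le j}\Big(1-\frac1{\lambda b_{a_i}}\Big)\ \ge\ 1-\frac{1+\ln P}{\lambda}\ =\ \frac12 .$$
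Thus each subtask cost in the decomposition of $z_a$ at most doubles.

Extend this decomposition through the first nodes of the blocks, to any given node of the new path. The subtask leaving $z_a$ costs $\lambda b_a$, and the later ones cost at most $b_a$. Each of them starts at a node of $f_a$-weight $f_a(a)\ge b_a$. So every subtask costs at most $\lambda$ times the $f_a$-weight of its starting node.

The product $w(\mathcal N)\gamma_w(n)$ is unchanged when all weights, including the root's, are multiplied by a common factor. Hence all nodes of the new path have $\Gamma\le3\lambda P$.

Write $X=T^*(3\lambda P)$. Lemma 3 gives $J\sum_{a\in A'}\lfloor b_a\rfloor\le2X$, so by (7) we have $|G|\le\Delta(1+2X/P)$. A blank path of $P$ nodes below the root, with edges of probability one, shows that $X\ge P/2$. Summing over the batches,
$$T-1\le p(P+2X)\le4pX.$$
The result follows because $3\lambda P\le12B(1+\ln2B)$ and $T^*$ is nondecreasing. ∎

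### A.2 Part (b)

For $a\in A'$, (5) gives $b_a\le f_a(a)\le\Delta\,f_a(a)/f_a(A')$. Each $f_a$ is a multiple of a member of $\mathcal W$, so (7) gives $|G|\le\Delta(1+\mathfrak S(T))$. Summing over the batches gives $T-1\le pP(1+\mathfrak S(T))$. ∎

### A.3 Part (c)

Each certificate now has the form $f=gh$, with $h\in\mathcal H$ and $1\le g\le\Delta$. Group the members of $G$ by a value $r\in\{2,4,\dots,\Delta\}$ with $r/2\le g\le r$. There are at most $p$ groups.

Fix a group, and let $Z$ be its set of non-root anchors. By (5), each $z\in Z$ ends an $r$-chain of clues of a detector $h_z$ with
$$h_z(U)\le2P/r,\qquad h_z(Z)\le2\Delta/r.$$
Both bounds are integers. By (1) and Lemma 7, the group has at most
$$r(|Z|+1)\le8\Delta M'(16PM')^k$$
members, where $M'=2(k+1)M$. Summing over groups and batches,
$$T-1\le\tfrac12\,p^2(16PM')^{k+1}.$$
The result follows from $16PM'\le64(k+1)MB$. ∎

## B Proof of Theorem 14

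### B.1 Lower bounds

Take the infinite binary tree with the uniform policy. Then $\mathcal B_2(a)$ consists of the two children of $a$. So the $2$-connected sets are the finite subtrees that contain the root. Labels not specified below are blank.

**Infinite rank.** Label the first $q-1$ levels as an isolated binary tree. Each $h_\ell$ has only $q$ clues. So each of the $2^q$ nodes at depth $q$ can be the solution of a $(2,q,0)$-environment, and Lemma 3 applies.

**Long double ladders.** Let $\beta>1/2$, $s=\lceil1/(2\beta-1)\rceil$ and $D=\lfloor(q-2)/(2s)\rfloor$. Take a double ladder of length $2^D$. Embed at the root a perfect binary tree of depth $D$ in which each edge is stretched into a *segment* of $2s$ nodes, not counting its upper end. Number its leaves from left to right. If the leaves reached through a segment form the interval $[l,l']$, label the nodes of the segment alternately $y_l$ and $z_{l'}$.

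The detector $h_j$ accepts both labels on each segment leading to leaf $j$, so that leaf has $\gamma_{h_j}\le2$. On every other segment, it accepts exactly one of the two labels.

Let $R$ be $2$-connected, and let $F\le|R|/(2s)$ be the number of segments it contains entirely. It meets at most $2F+2$ other segments, each in a prefix. Off the path to leaf $j$, exactly half of a whole segment consists of clues of $h_j$, and a prefix exceeds half by at most $1/2$. Hence
$$h_j(R)\ \le\ 1+2sD+\frac{|R|}2+F+1\ \le\ q+\beta|R| .$$
So each of the $2^D$ leaves can be the solution, and Lemma 3 gives $2^{D-1}=2^{\Omega(q)}$ visits.

### B.2 From many alive nodes to a sparse tree

Let $K^{\le D}$ be the set of words of length at most $D$ over $\{0,\dots,K-1\}$.

**Definition 18.** A *$(K,\alpha)$-tree* of depth $D$ assigns a detector $h_\sigma\in\mathcal H$ to each $\sigma\in K^{\le D}$, and a label $x_\sigma$ to each nonempty $\sigma$, such that:

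1. $x_\tau\in h_\sigma$ whenever $\tau$ is a nonempty prefix of $\sigma$;
2. for all $\sigma$, and all $\tau$ with $|\tau|<D$, the set $S(\sigma,\tau)=\{i:x_{\tau i}\in h_\sigma\}$ has at most $\alpha K$ elements.

**Lemma 19.** Let $\mathcal H$ have finite rank, and let $\beta<\alpha<1$. Set $\varepsilon=(\alpha-\beta)/2$ and $L=\lceil q/\varepsilon\rceil$. There is a $K$, depending only on $\mathcal H$ and $\varepsilon$, with the following property. If at least $(rL)^D$ nodes are alive in some round of Algorithm 2, then there is a $(K,\alpha)$-tree of depth $D$.

*Proof.* A class that shatters arbitrarily large sets isolates every finite tree, so $\mathcal H$ has finite VC dimension. By the theorem of Vapnik and Chervonenkis (1971), there is then a $K$ with the following property. From every nonempty finite multiset of labels, one can draw $K$ elements, with repetition, so that the frequency of every $h\in\mathcal H$ changes by at most $\varepsilon$.

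For each alive node, fix a chain and a detector that witness this. Let $N\ge1$ be an integer and let $Y$ be a set of at least $rLN$ alive nodes. Call a node *heavy* if it lies on at least $N$ of their chains. Let $R$ be the set of ends of $r$-chains made of heavy nodes. It is an $r$-connected subset of $V$.

The chain of a node of $Y\setminus R$ has a first node outside $R$. That node lies in the ball of a member of $R$, so it is not heavy. Hence
$$|Y|\le|R|+r|R|(N-1)\le r|R|N,$$
which gives $|R|\ge L\ge2$.

Every detector that is sparse on $V$ therefore has $h(R)\le(\beta+\varepsilon)|R|$. Removing the root, which is a clue, does not increase this fraction. So we can draw $K$ heavy nodes from $R\setminus\{n_1\}$ among which every such detector has at most $\alpha K$ clues.

Now start with the set $Y_\emptyset$ of all alive nodes. For $|\sigma|<D$, apply this step to $Y_\sigma$ with $N=(rL)^{D-|\sigma|-1}$. Let $x_{\sigma i}$ be the label of the $i$th drawn node, and let $Y_{\sigma i}$ consist of the members of $Y_\sigma$ whose chains contain that node. Then $|Y_{\sigma i}|\ge N$, so the recursion continues. Taking $h_\sigma$ to be the detector of any member of $Y_\sigma$ gives both conditions of Definition 18. ∎

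### B.3 Sparse trees have bounded depth

A map $\psi:K^{\le j}\to K^{\le D}$ is a *strong embedding* if it sends words of equal length to words of equal length, and $\psi(\sigma)i$ is a prefix of $\psi(\sigma i)$ for every $\sigma$ with $|\sigma|<j$ and every letter $i$. We use the following case of the finite form of Milliken's theorem (Milliken, 1979; see also Dodos and Kanellopoulos, 2016).

**Theorem 20 (Milliken).** For all $K,n\ge2$ and every finite number of colours, there is a $D$ with the following property. For every colouring of the strong embeddings $K^{\le2}\to K^{\le D}$, there is a strong embedding $\Phi:K^{\le n}\to K^{\le D}$ such that $\Phi\circ\psi$ has the same colour for all strong embeddings $\psi:K^{\le2}\to K^{\le n}$.

**Lemma 21.** Let $\mathcal H$ have finite rank, and fix $K$ and $\alpha<1$. If there are $(K,\alpha)$-trees of every depth, then $\alpha\ge1/2$ and $\mathcal H$ has arbitrarily long double ladders.

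*Proof.* Definition 18 forces $1\le\alpha K$, so $K\ge2$. Fix a perfect tree $\mathcal T$ that $\mathcal H$ does not isolate, and let $E$ be its number of non-root nodes. Take any $N\ge E$, and let $n=2N+2$.

**Step 1: a homogeneous tree.** In a sufficiently deep $(K,\alpha)$-tree, give each strong embedding $\psi$ of $K^{\le2}$ the colour
$$\big(S(\psi(00),\psi(1)),\ S(\psi(10),\psi(0))\big).$$
Take $\Phi$ from Theorem 20, and let $(S_0,S_1)$ be the common colour. The detectors $h_{\Phi(\sigma)}$ and the labels $x_{\Phi(\tau)i}$ form a $(K,\alpha)$-tree of depth $n$. Rename them $h_\sigma$ and $x_{\tau i}$. This tree has the following property.

> $(*)$ Suppose that $|\sigma|>|\tau|$ and that $\sigma$ has the letter $0$ in position $|\tau|+1$. Suppose also that $\tau$ is not a prefix of $\sigma$, and that where they first differ, $\sigma$ has $e\in\{0,1\}$ and $\tau$ has $1-e$. Then $S(\sigma,\tau)=S_e$.

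To see this, map the empty word to the longest common prefix of $\sigma$ and $\tau$. Map the word $1-e$ to $\tau$, the word $e$ to the prefix of $\sigma$ of length $|\tau|$, and the word $e0$ to $\sigma$. Padding with zeros on the other words extends this map to a strong embedding, whose colour is $(S_0,S_1)$.

**Step 2: $S_0\cup S_1$ contains every letter.** Suppose that a letter $i$ is in neither set. List the non-root nodes of $\mathcal T$ as $v_1,\dots,v_E$, with parents before children. For a node $v$, let the block $\omega_t(v)$ be the two-letter word $1i$ if $v_t\preceq v$, and $00$ otherwise. For each leaf $\ell$ and each $t\le E$, set
$$\sigma_\ell=\omega_1(\ell)\cdots\omega_E(\ell),\qquad \tau_t=\omega_1(v_t)\cdots\omega_{t-1}(v_t)\,1 .$$
Give $v_t$ the label $x_{\tau_ti}$, and give $\ell$ the detector $h_{\sigma_\ell}$.

If $v_t\preceq\ell$, then $v_t$ and $\ell$ have the same ancestors among $v_1,\dots,v_{t-1}$. So $\tau_ti$ is a prefix of $\sigma_\ell$, and $v_t$ is a clue of $h_{\sigma_\ell}$.

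Otherwise, block $t$ of $\sigma_\ell$ is $00$. The words $\sigma_\ell$ and $\tau_t$ then first differ at the start of a block, where their letters are $0$ and $1$ in some order. Moreover, $\sigma_\ell$ has a $0$ in position $2t=|\tau_t|+1$. By $(*)$, $S(\sigma_\ell,\tau_t)$ is $S_0$ or $S_1$, so $v_t$ is not a clue of $h_{\sigma_\ell}$.

Thus $\mathcal H$ isolates $\mathcal T$, a contradiction. It follows that $K\le|S_0|+|S_1|\le2\alpha K$, that is, $\alpha\ge1/2$.

**Step 3: a double ladder.** Since $\alpha<1$, neither $S_0$ nor $S_1$ contains every letter. By Step 2, there are letters $i\in S_1\setminus S_0$ and $i'\in S_0\setminus S_1$. For $1\le j,l\le N$, now set
$$\sigma_j=1^{2j}0^{\,n-2j},\qquad\tau_l=1^{2l-1}0^{\,n-2l}.$$
Each $\tau_l$ has length $n-1$, and each $\sigma_j$ has length $n$ and ends in $0$. By $(*)$, $S(\sigma_j,\tau_l)$ equals $S_1$ if $j\ge l$, and $S_0$ if $j<l$. So the detectors $h_{\sigma_j}$ and the labels $y_l=x_{\tau_li}$ and $z_l=x_{\tau_{l+1}i'}$ form a double ladder of length $N-1$. As $N$ was arbitrary, the lemma follows. ∎

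### B.4 Upper bounds

For a class of the first kind, choose $\alpha\in(\beta,1)$. For a class of the second kind and $\beta<1/2$, choose $\alpha\in(\beta,1/2)$. Take $K$ and $\varepsilon$ from Lemma 19. In both cases, Lemma 21 gives a depth $D$ at which no $(K,\alpha)$-tree exists, and $D$ depends only on $\mathcal H$ and $\beta$. By Lemma 19, fewer than $(r\lceil q/\varepsilon\rceil)^D$ nodes are alive in each round.

Let $h$ be the detector of Definition 12, and let $u_0\prec\dots\prec u_m=n^*$ attain $\gamma_h(n^*)\le r$. The nodes $u_0,\dots,u_{m-1}$ form an $r$-connected set of clues, so $m\le q/(1-\beta)$.

Since $h$ is sparse on every set of visited nodes, $u_{i-1}$ is alive in all rounds after it has been visited. By induction, $u_i$ is visited by the end of round $i$. By (1), Algorithm 2 therefore finds $n^*$ within
$$1+\frac{qr}{1-\beta}\,\big(r\lceil q/\varepsilon\rceil\big)^D$$
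visits. This completes the proof of Theorem 14. ∎

**Remark 22 (Explicit degree at low density).** Suppose that $\mathcal H$ does not isolate the $M$-ary tree of depth $k+1$, with $M\ge2$, and that $\beta<\alpha=1/(2M^{2k+2})$. Then we may take $D=k+1$, and Algorithm 2 makes $O((qr)^{k+2})$ visits.

Indeed, suppose there is a $(K,\alpha)$-tree of depth $k+1$. Map the $M$-ary tree into it by choosing an independent uniform letter for each edge. There are fewer than $2M^{2k+2}$ pairs of a leaf and a node off its path. For each pair, the node is a clue of the leaf's detector with probability at most $\alpha$. So some choice of letters isolates the tree, a contradiction.

## C Table of Notation

| Symbol | Meaning |
|---|---|
| $n_t$, $V_{<t}$ | The $t$th visited node, and the set of nodes visited before it |
| $c_a(n)$, $\mathcal B_r(a)$ | LTS cost rooted at $a$, and its ball of radius $r$ |
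| $x(n)$, $\bot$ | Label of $n$, and the blank label |
| $\mathcal W$, $\mathcal H$ | A class of rerooters, and a class of detectors |
| $\gamma_w(n)$ | Largest weighted subtask cost in the best decomposition of $n$ |
| $\Gamma(n)$, $\Gamma_t(n)$ | Informed bound, and its optimistic estimate at step $t$ |
| $\theta_t$ | $\Gamma_t(n_t)$ |
| $T^*(B)$ | Minimax number of visits when $\Gamma(n^*)\le B$ |
| $\mathfrak S(T)$ | Total sensitivity on at most $T$ labels |
| $r$, $q$, $\beta$ | Subtask cost, clue allowance and clue density |
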